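# The limits of cover extension for sparse nonlinear 0–1 inequalities with random coefficients

Claude

*Autonomous unpublished manuscript*

Balas and Mazzola linearize a multilinear 0–1 inequality without new variables, and shorten the linearization by extending minimal covers. We ask how much any linearization in the original variables can save. Suppose there are $n$ variables, $O(n)$ terms and $o(n)$ terms per variable, and the coefficients are independent, bounded and of bounded density. We show that, with high probability, no valid linear inequality cuts off more than $\iota e^{o(n)}$ infeasible points adjacent to feasible ones, where $\iota$ is the number of stable sets in the hypergraph of nonlinear terms. We then consider quadratic inequalities on a random graph of large fixed average degree $d$, with positive integer coefficients drawn from a sufficiently wide range and a right hand side between 30% and 80% of their sum. Here the shortest linearization is smaller than the shortest one by covering inequalities by the factor $\exp((1+o_d(1))\,n\ln^2 d/(2d))$, and the simplest extension rule of Balas and Mazzola attains the same exponent. In this model, therefore, the rule is optimal to first order, and the exponent of the attainable saving tends to zero as density grows.

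*Key words:* Nonlinear 0–1 Programming, Extended Covers, Threshold Number, Random Instances, Stable Sets.

## 1. Introduction

We study the number of linear inequalities needed to replace the constraint

$$f_a(x)=\sum_{j\in N}a_jy_j(x)\le b,\qquad y_j(x)=\prod_{i\in Q_j}x_i,\qquad x\in\{0,1\}^n. \tag{1}$$

Here $N=\{1,\dots,m\}$, and the $Q_j$ are nonempty subsets of $Q=\{1,\dots,n\}$. A linear inequality in $x$ is *valid* if all feasible points of (1) satisfy it. A *linearization* is a system of valid inequalities that cuts off every infeasible 0–1 point. We write $\tau$ for the least cardinality of a linearization.

Granot and Hammer [8] linearized (1) by generalized covering inequalities, which come from minimal covers. Balas and Mazzola [1, 2] attached an inequality to every cover, and determined when the extension of a minimal cover gives a stronger inequality. On randomly generated problems they observed that the benefit of extension grows with the number of terms. This raises two questions. How much does extension save on a random inequality? Could other linear inequalities save much more?

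The number $\tau$ is known as the threshold number. It can be as large as $2^{n-1}$ (Jeroslow [12]), and there are positive inequalities with $\tau\ge\binom{n}{\lfloor n/2\rfloor}/n$ (Hammer, Ibaraki and Peled [10]; Zuev and Trishin [18]). Chvátal and Hammer [4] treated positive quadratic inequalities with $b=0$, and Kaibel and Weltge [13] proved exponential bounds for several combinatorial problems. The usual method is to exhibit infeasible points no two of which can be cut off together. We know of no earlier determination of the attainable saving for sparse random inequalities. For linearizations with new variables, which we do not consider, see [17].

Call $I\subseteq Q$ *stable* if it contains no $Q_j$ with $|Q_j|\ge2$, and let $\iota$ be the number of stable sets. Let $\nu$ be the number of feasible points or the number of infeasible points, whichever is smaller. If $\nu\ge1$, then $\tau\le n\nu$. Indeed, one can exclude the infeasible points one at a time, or exclude each minimal initial segment that has no feasible completion.

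Sections 2 and 3 show that this trivial bound can be improved by little more than the factor $\iota$. If there are $O(n)$ terms, each variable occurs in $o(n)$ of them, and the coefficients are independent, bounded and of bounded density, then with high probability

$$\tau\ge \nu e^{-o(n)}/\iota\qquad\text{for every } b.$$

The terms are otherwise arbitrary, and the coefficients may have either sign. Section 4 gives upper bounds by extended covers for positive quadratic inequalities. Section 5 shows that the two bounds meet, to first order in the exponent of the saving, in the random quadratic model described in the abstract.

We now state what we need from [1, 2]. Suppose all $a_j>0$ and $0\le b<\sum_j a_j$. A set $M\subseteq N$ is a *cover* if $\alpha_0^M=\sum_{j\in M}a_j-b$ is positive. Put

$$Q_M=\bigcup_{j\in M}Q_j,\qquad E(M)=\{j\in N: |Q_j\setminus Q_M|\le1\},\qquad \bar x_i=1-x_i.$$

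**Theorem 1** (Balas and Mazzola [2, Theorem 1 and Corollary 2.2]). *For every cover $M$, the inequality*

$$\sum_{i\in Q_M}\min\Big\{\alpha_0^M,\sum_{j\in M:\,i\in Q_j}a_j\Big\}\,\bar x_i\ge\alpha_0^M \tag*{$(2)_M$}$$

*is valid. If $M$ is minimal, then $(2)_M$ is a multiple of the covering inequality $\sum_{i\in Q_M}\bar x_i\ge1$. In that case, for $M\subseteq R\subseteq E(M)$, every 0–1 point that violates $(2)_M$ also violates $(2)_R$.*

Let $\tau_C$ be the least cardinality of a linearization by covering inequalities. Let $\tau_E$ be the least cardinality when all $(2)_R$ with $M$ minimal and $M\subseteq R\subseteq E(M)$ are allowed. Then $\tau\le\tau_E\le\tau_C$.

We identify 0–1 vectors with their supports. A *boundary point* is an infeasible point that differs from some feasible point in one coordinate. By the edge-isoperimetric inequality [11], at least $\nu$ edges of the cube join a feasible point to an infeasible one. Hence there are at least $\nu/n$ boundary points.

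## 2. Sets on which the terms are nearly linear

In this section we show that a set on which all the products $y_j$ are nearly affine has not many more than $\iota$ elements. For $X\subseteq\{0,1\}^n$ let $\tilde X=\{(x,y(x)):x\in X\}$, and let $\pi$ denote projection on the first $n$ coordinates. The exact case follows from a standard dimension argument (cf. [16]).

**Lemma 1.** *Let $W$ be a subspace of $\mathbb F^{n+m}$, where $\mathbb F$ is a field, and put $t=\dim W-\dim\pi W$. If $\tilde X$, read in $\mathbb F$, lies in a coset of $W$, then $|X|\le2^t\iota$.*

**Proof.** The space $W\cap\ker\pi$ has dimension $t$, so it projects injectively on some set $J$ of $t$ of the $y$-coordinates. Partition $X$ into at most $2^t$ classes according to $(y_j(x))_{j\in J}$, and let $Z$ be a class. Then $\tilde Z$ lies in a coset of $\{w\in W:w_J=0\}$, a space on which $\pi$ is injective. So each $y_j$ agrees on $Z$ with an affine function of $x$.

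The multilinear monomials span the space of functions $Z\to\mathbb F$. If the index set of a monomial is not stable, the monomial has a factor $y_j$ of degree at least 2. Replacing this factor by an affine function lowers the degree. By induction, the monomials with stable index sets span the space, and so $|Z|\le\iota$. □

For the approximate case we use the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [7, Theorem 1.1], in the following form.

*For each prime $p$ there is a constant $C_p$ such that every nonempty set $A$ in a finite vector space over $\mathbb F_p$ with $|A+A|\le K|A|$ is covered by at most $(2K)^{C_p}$ cosets of a subspace $W$ with $|W|\le|A|$.*

The use of dilates to pass between the integers and a finite field is borrowed from [9].

**Theorem 2.** *For all $D,\gamma>0$ there is $c>0$ with the following property. Let $n\ge1/c$, $m\le Dn$ and $X\subseteq\{0,1\}^n$. Suppose there are real affine functions $\ell_j$ such that*

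$$\sum_{j\in N}|y_j(x)-\ell_j(x)|\le cn\qquad\text{for all }x\in X.$$

*Then $|X|\le\iota e^{\gamma n}$.*

**Proof.** Suppose not, and take a counterexample for each $c=1/k$, $k=1,2,\dots$. Limits and $o(\cdot)$ refer to this sequence, along which $n\to\infty$. Write $LX$ for the set of sums of $L$ elements of $X$, with repetition allowed. After passing to a diagonal subsequence, we may assume that

$$\sigma(L)=\lim\frac1n\ln|LX|,\qquad \sigma_p(L)=\lim\frac1n\ln|L\tilde X\bmod p|$$

exist for all $L\ge1$ and all primes $p$. Both are nondecreasing in $L$. Since $\sigma(L)\le\ln(L+1)$, the number

$$r=\liminf_{L\to\infty}\sigma(L)/\ln L$$

is finite.

Two elements of $L\tilde X$ with the same projection differ by an integer vector in $\mathbb Z^m$ of $\ell_1$-norm at most $h=\lfloor 2Lcn\rfloor$. There are at most $\binom{2m+h}{h}=e^{o(n)}$ such vectors. Hence, for every fixed $L$,

$$\lim\frac1n\ln|L\tilde X|=\sigma(L). \tag{3}$$

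Next we show that

$$\sigma_p(L)\le r\ln p\qquad\text{for all }L\text{ and }p. \tag{4}$$

Let $A_0\subseteq L\tilde X$ contain one representative of each element of $L\tilde X\bmod p$. The sums $\sum_{i=0}^{j-1}p^iz_i$ with $z_i\in A_0$ are distinct, since reduction modulo $p$ recovers $z_0$, then $z_1$, and so on. They lie in $L_j\tilde X$, where $L_j=L(1+p+\dots+p^{j-1})\le Lp^j$. By (3), $\sigma(L')\ge j\sigma_p(L)$ whenever $Lp^j\le L'<Lp^{j+1}$. Dividing by $\ln L'$ and letting $L'\to\infty$ gives (4).

Fix a prime $p\ge3$ so large that $\sigma(p-1)\ge(r-\gamma/4)\ln p$. As $\sigma_p$ is monotone and bounded, we can then fix $L\ge p$ with

$$C_p\big(\sigma_p(2L)-\sigma_p(L)\big)\le\gamma/4.$$

Apply the quoted theorem to $A=L\tilde X\bmod p$. It covers $A$ by $\kappa\le e^{\gamma n/4+o(n)}$ cosets of a subspace $W$, and (4) gives $\dim W\le rn+o(n)$.

Reduction modulo $p$ is injective on $(p-1)X$. Therefore $\kappa|\pi W|\ge|\pi A|\ge|(p-1)X|$, and so

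$$\dim\pi W\ge(r-\gamma/2)n-o(n).$$

Finally, $A$ contains a translate of $\tilde X\bmod p$, so this set too is covered by $\kappa$ cosets of $W$. Lemma 1 yields

$$|X|\le\kappa\,2^{\gamma n/2+o(n)}\iota<\iota e^{\gamma n}$$

for large $n$, a contradiction. □

## 3. A lower bound for all linearizations

We let the coefficients be random in the manner of smoothed analysis [3].

**Theorem 3.** *For all $D\ge2$, $\phi\ge1$ and $\gamma>0$ there are $\eta>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $m\le Dn$, and let every variable occur in at most $\eta n$ terms. Let the $a_j\in[-1,1]$ be independent, each lying in any given closed interval of length $\eta$ with probability at most $\phi\eta$.*

*Then, with probability at least $1-e^{-n}$, the following holds for all $b$: every valid linear inequality cuts off at most $\iota e^{\gamma n}$ of the 0–1 points with $f_a(x)\le b+\eta n$.*

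The condition on the coefficients holds if they have densities bounded by $\phi$. It also holds, with $\phi=2$, if they are uniform on $\{1/B,2/B,\dots,1\}$ and $B\ge1/\eta$.

The proof runs as follows. A large set of points cut off by one inequality has, in its convex hull, a point $z$ of a fixed coarse grid (Lemma 2). By Theorem 2, almost every perturbation of $a$ lets us write $z$ as a convex combination of points with markedly smaller values of $f$ (Lemma 3). For a given $z$, this can happen only for very few $a$ (Lemma 4).

**Lemma 2.** *Let $L$ be a positive integer with $e^{\gamma L}>L+1$. Every nonempty $X\subseteq\{0,1\}^n$ carries a probability distribution $\mu$ with $\max_x\mu(x)\le e^{\gamma n}/|X|$ whose mean lies in*

$$\Gamma=\bigcup_{l=1}^L\{0,1/l,\dots,1\}^n.$$

**Proof.** Put $\omega=|X|e^{-\gamma n}$, and let $g_l(v)$ be the number of ordered $l$-tuples from $X$ with sum $v$. Choose $0\le l\le L$ and $v$ to maximize $g_l(v)/\omega^l$. For $l=0$ the largest value is 1. For $l=L$ it is at least $(e^{\gamma L}/(L+1))^n>1$. Hence $l\ge1$.

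Let $\mu$ be the distribution of the first entry of a uniformly chosen $l$-tuple with sum $v$. By symmetry its mean is $v/l$. By maximality, $\mu(x)=g_{l-1}(v-x)/g_l(v)\le1/\omega$ for $x\in X$. □

From now on $\xi$ is uniform on $\{-1,1\}^m$. The next construction is a discrete relative of Eldan's stochastic localization [6].

**Lemma 3.** *For all $D\ge2$ and $0<\gamma\le1$ there is $s\in(0,1/2]$ such that the following holds for large $n$ and $m\le Dn$. Let $\mu$ be a distribution on $\{0,1\}^n$ with $\max_x\mu(x)\le1/(\iota e^{3\gamma n})$. Then there are distributions $\mu_\xi$ on the support of $\mu$, each with the same mean as $\mu$, such that*

$$\mathbb E_\xi\sum_x\mu_\xi(x)\,e^{s\,\xi\cdot y(x)}\le e^{-s^2n}.$$

**Proof.** Take $c\le\gamma$ as in Theorem 2, and put $s=c^2/(64D^2)$ and $T=\lfloor cn/2\rfloor$. For a distribution $\lambda$ define

$$\delta_j(\lambda)=\min\{\mathbb E_\lambda|y_j-\ell| : \ell\text{ affine}\}.$$

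Taking $\ell=1/2$ shows that $\delta_j(\lambda)\le1/2$. By linear programming duality there is a function $\psi$ with

$$|\psi|\le1,\qquad \mathbb E_\lambda\psi=0,\qquad \mathbb E_\lambda(\psi x)=0,\qquad \mathbb E_\lambda(\psi y_j)=\delta_j(\lambda). \tag{5}$$

Moreover,

$$\max_x\lambda(x)<\frac1{2\iota e^{\gamma n}}\quad\text{implies}\quad\sum_j\delta_j(\lambda)\ge cn/2. \tag{6}$$

Otherwise, by Markov's inequality, the hypothesis of Theorem 2 would hold on a set of probability at least $1/2$, and such a set has more than $\iota e^{\gamma n}$ points.

We reveal $T$ coordinates of $\xi$, one at a time and in an adaptive order, and update a distribution $\lambda$ that initially equals $\mu$. Each update will preserve the mean and at most double each probability. Let $J$ be the set of indices revealed so far, and put

$$h(x)=\sum_{j\in J}\xi_jy_j(x),\qquad \Phi=\sum_x\lambda(x)e^{sh(x)}.$$

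Initially $\Phi=1$.

To describe a step, partition the cube into the levels $Z_k=\{x:h(x)=k\}$, where $k$ is an integer with $|k|\le T$. Call $Z_k$ *heavy* if $\lambda(Z_k)\ge e^{-\gamma n}$. The other levels contribute at most $(2T+1)e^{sT-\gamma n}$ to $\Phi$, whereas $\Phi\ge e^{-sT}$. Since $2sT\le\gamma n/2$, the heavy levels contribute at least $\Phi/2$ when $n$ is large.

For a heavy level, the conditional distribution $\lambda_k$ on $Z_k$ has all probabilities at most $2^T/(\iota e^{2\gamma n})$. So (6) applies, and

$$\sum_{j\notin J}\delta_j(\lambda_k)\ge cn/2-T/2\ge cn/4.$$

By averaging, there is $j\notin J$ with

$$\sum_{Z_k\text{ heavy}}\lambda(Z_k)e^{sk}\delta_j(\lambda_k)\ge\frac{c}{8D}\,\Phi. \tag{7}$$

On each heavy level define $\psi$ by (5), applied to $\lambda_k$ and this $j$. Put $\psi=0$ elsewhere. Now reveal $\xi_j$ and replace $\lambda$ by $(1-\xi_j\psi)\lambda$. By (5), this is a distribution with the same mean, and no probability is more than doubled. By (5) and (7), the conditional expectation of the new value of $\Phi$ is

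$$\sum_x\lambda(x)e^{sh(x)}\big[\cosh(sy_j(x))-\psi(x)y_j(x)\sinh s\big]\le\Phi\cosh s\,\Big(1-\frac{c}{8D}\tanh s\Big).$$

After $T$ steps, set $\mu_\xi=\lambda$ and reveal the remaining coordinates without changing $\lambda$. Each of them multiplies the expectation of $\Phi$ by at most $\cosh s$. We have $\cosh s\le e^{s^2/2}$, $\tanh s\ge s/2$ and $T\ge cn/4$. The final expectation is therefore at most

$$\exp\Big(\frac{Ds^2n}{2}-\frac{c^2sn}{64D}\Big)=e^{-Ds^2n/2}\le e^{-s^2n}.\qquad\square$$

**Lemma 4.** *For all $D\ge2$, $0<\alpha\le1$ and $K>0$ there is $\eta>0$ with the following property. Let $m\le Dn$, and let $u:\mathbb R^m\to\mathbb R$ satisfy $|u(a)-u(a')|\le\|a-a'\|_1$. Let $P$ be the set of $a\in[-1,1]^m$ such that*

$$u(a)-\mathbb E_\xi u(a+\rho\xi)\ge\alpha\rho n\qquad\text{for all }\rho\in[8\eta/\alpha,1]. \tag{8}$$

*Then $P$ is covered by at most $e^{-Kn}(2/\eta)^m$ axis-parallel cubes of side $\eta$.*

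**Proof.** Put $\theta=\alpha/(4D)$, $k=\lceil\theta^{-2}\rceil$ and $c_1=\alpha^2\theta^2/(32D)$. Consider an axis-parallel cube $C$ of side $R$. Put $\rho=\theta R$, and let $v(a)$ be the left hand side of (8) for this $\rho$.

Let $a$ be uniform on $C$. Reflect each coordinate of $a+\rho\xi$ that leaves its interval back into the interval. The resulting point is again uniform on $C$, and the expected displacement caused by reflection is $\rho^2/R$ per coordinate. Hence

$$\mathbb E\,v(a)\le m\rho^2/R\le\alpha\rho n/4.$$

Changing one coordinate of $a$ within $C$ changes $v$ by at most $2R$. The bounded differences inequality [14] gives

$$\Pr\big(v(a)\ge\alpha\rho n/2\big)\le\exp\Big(-\frac{2(\alpha\rho n/4)^2}{4mR^2}\Big)\le e^{-c_1n}.$$

Divide $C$ into $k^m$ equal subcubes. On each of them $v$ varies by at most $2mR/k\le\alpha\rho n/2$. So at most a fraction $e^{-c_1n}$ of the subcubes contain a point with $v\ge\alpha\rho n$.

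Now put $t=\lceil K/c_1\rceil$ and $\eta=2k^{-t}$. Starting from $[-1,1]^m$, subdivide $t$ times, each time keeping only the subcubes that meet $P$. The values of $\rho$ that occur lie between $\theta k\eta\ge8\eta/\alpha$ and $2\theta\le1$, so (8) applies at each round. At most $e^{-c_1tn}k^{tm}\le e^{-Kn}(2/\eta)^m$ cubes remain. □

**Proof of Theorem 3.** We may assume $\gamma\le1$, and it suffices to prove the bound with $4\gamma$ in place of $\gamma$. Take $L$ and $\Gamma$ from Lemma 2 and $s$ from Lemma 3. Take $\eta$ from Lemma 4 with

$$\alpha=s/4,\qquad K=1+2\ln(L+1)+D\ln(2\phi).$$

For $z\in\Gamma$ and $a\in\mathbb R^m$ define

$$u_z(a)=\min\Big\{\max_{x\in Y}f_a(x) : Y\subseteq\{0,1\}^n,\ z\in\operatorname{conv}Y\Big\}.$$

Each $u_z$ satisfies the Lipschitz condition of Lemma 4.

Suppose the conclusion fails for $a$. Then, for some $b$, a valid inequality cuts off a set $X$ of more than $\iota e^{4\gamma n}$ points, all with $f_a\le b+\eta n$. Let $\mu$ be the distribution given by Lemma 2, and let $z\in\Gamma$ be its mean. The point $z$ violates the valid inequality, so it is not a convex combination of feasible points. Thus

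$$u_z(a)>b. \tag{9}$$

We claim that $a$ satisfies (8) for $u=u_z$.

Apply Lemma 3 to $\mu$, and put

$$\beta=e^{-s^2n/4},\qquad F_\xi=\{x\in X:\xi\cdot y(x)\le-sn/2\}.$$

By Markov's inequality, $\mathbb E_\xi\,\mu_\xi(X\setminus F_\xi)\le\beta^2$. So with probability at least $1-\beta$ we have $\mu_\xi(F_\xi)\ge1-\beta$. Fix such a $\xi$.

We show that $z$ is a convex combination of points within Hamming distance 1 of $F_\xi$. Let $\mu'$ be $\mu_\xi$ conditioned on $F_\xi$, and let $z'$ be its mean. Then $|z_i-z_i'|\le\beta$ for all $i$. If $z_i'\ne z_i$, then $z_i\notin\{0,1\}$, and so $1/L\le z_i\le1-1/L$. Define

$$\theta_i=\begin{cases}(z_i'-z_i)/z_i'&\text{if }z_i'>z_i,\\ (z_i-z_i')/(1-z_i')&\text{if }z_i'<z_i,\\ 0&\text{otherwise.}\end{cases}$$

Then $\sum_i\theta_i\le nL\beta\le1$ for large $n$. Draw $x$ from $\mu'$. Independently select at most one index, selecting $i$ with probability $\theta_i$. If $i$ is selected, set $x_i$ to 0 when $z_i'>z_i$, and to 1 when $z_i'<z_i$. The resulting point has mean $z$, as required.

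For $0<\rho\le1$, changing one variable changes $f_{a+\rho\xi}$ by at most $2\eta n$. Using (9), we obtain for $8\eta/\alpha\le\rho\le1$

$$u_z(a+\rho\xi)\le b+3\eta n-\rho sn/2\le u_z(a)-\tfrac32\alpha\rho n.$$

For the remaining $\xi$, the Lipschitz condition gives $u_z(a+\rho\xi)\le u_z(a)+D\rho n$. Since $\beta\to0$, the claim follows for large $n$.

By Lemma 4, every $a$ for which the conclusion fails lies in one of at most $|\Gamma|e^{-Kn}(2/\eta)^m$ fixed cubes of side $\eta$. Each cube has probability at most $(\phi\eta)^m$, and $|\Gamma|\le(L+1)^{2n}$. By the choice of $K$, the total probability is at most $e^{-n}$. □

**Corollary 3.1.** *Under the assumptions of Theorem 3, with probability at least $1-e^{-n}$,*

$$\tau\ge\frac{\nu}{n\,\iota\,e^{\gamma n}}\qquad\text{for all }b.$$

**Proof.** There are at least $\nu/n$ boundary points, and each satisfies $f_a\le b+\eta n$. □

The assumption of random coefficients cannot be dropped.

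**Example 1.** Divide the variables into $n/10$ blocks of ten, and take as terms all products of two variables from the same block. Then $\iota=11^{n/10}$. Let $b=\frac14\sum_ja_j$, the average of $f_a$ over the cube. For coefficients in $[1/2,1]$, the central limit theorem gives $\nu=(\frac12-o(1))2^n$.

If all $a_j=1$, a block with $k$ ones contributes

$$\binom k2=\max_{t=0,\dots,9}\Big(tk-\binom{t+1}2\Big).$$

Thus $f_a$ is a maximum of $10^{n/10}$ affine functions, and $\tau\le1.26^n$.

Now draw the $a_j$ independently and uniformly from $[1-\delta,1]$, where $0<\delta\le1/2$ is fixed but arbitrarily small. Since $2/11^{1/10}>1.57$, Corollary 3.1 gives $\tau\ge1.57^n$ with probability tending to 1. □

## 4. Linearization by extended covers

In this section the $Q_j$ are the edges of a graph on $Q$, all $a_j$ are positive, and $0\le b<\sum_j a_j$. No randomness is assumed in Theorem 4. Let $\mathcal M$ be the family of inclusionwise minimal infeasible sets, and let $\iota(U)$ be the number of stable subsets of $U\subseteq Q$. Put

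$$\kappa=\min_{x\in\mathcal M}\min\{\iota(x)-1,\ \iota(Q\setminus x)\}.$$

**Theorem 4.** *For a positive quadratic inequality as above,*

$$\tau_C=|\mathcal M|\le n\nu,\qquad \tau_E\le(n+1)\min\Big\{\frac{\nu}{\kappa},\ \frac{2^n}{\sqrt\iota}\Big\}.$$

**Proof.** An inequality $(2)_R$ that cuts off a set also cuts off its supersets. A system of such inequalities is therefore a linearization exactly when it cuts off all of $\mathcal M$.

The covering inequality of a minimal cover $M$ cuts off precisely the supersets of the infeasible set $Q_M$, hence at most one member of $\mathcal M$. Conversely, let $x\in\mathcal M$. The edges inside $x$ contain a minimal cover $M$, and $Q_M=x$ by minimality of $x$. Thus $\tau_C=|\mathcal M|$. Every member of $\mathcal M$ is infeasible and has a feasible neighbor, so $|\mathcal M|\le n\nu$.

For $S\subseteq Q$, let $R^+(S)$ consist of the edges with both ends in $S$, and let $R^-(S)$ consist of those with at least one end in $S$. (Before their coefficients are truncated, the corresponding inequalities are the linear bounds of Nemhauser and Wolsey [15] for the submodular function $-f_a$.) With $x$ and $M$ as above, we have:

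(i) If $I\subseteq Q\setminus x$ is stable and $S=x\cup I$, then $M\subseteq R^+(S)\subseteq E(M)$, and $S$ is infeasible.

(ii) If $I\subseteq x$ is stable and $S=x\setminus I$, then $M\subseteq R^-(S)\subseteq E(M)$, and $S$ is feasible unless $I=\emptyset$.

In these cases we say that $(S,+)$, respectively $(S,-)$, *serves* $x$. By Theorem 1, the corresponding inequality cuts off $x$.

Suppose a pool of $P$ pairs contains at least $k$ pairs serving each $x\in\mathcal M$. Draw $\lceil nP/k\rceil$ pairs from it independently and uniformly. The probability that some $x$ is not served is at most $2^ne^{-n}<1$. Discarding the pairs that serve no $x$, we obtain $\tau_E\le(n+1)P/k$.

If there are $\nu$ infeasible sets, take as the pool all $(S,+)$ with $S$ infeasible. Otherwise take all $(S,-)$ with $S$ feasible. In both cases $P=\nu$, and we may use $k=\kappa$.

For the other bound take all $2^{n+1}$ pairs. Each $x$ is served by $\iota(x)+\iota(Q\setminus x)$ of them. This is at least $2\sqrt\iota$, because $\iota\le\iota(x)\,\iota(Q\setminus x)$. □

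**Corollary 4.1.** *Consider any sequence of graphs with $O(n)$ edges and maximum degree $o(n)$, and independent coefficients in $(0,1]$ with uniformly bounded densities. With probability tending to 1, whenever $b$ is such that $\nu=2^{n-o(n)}$,*

$$2^{n-o(n)}/\iota\le\tau\le\tau_E\le2^{n+o(n)}/\sqrt\iota.$$

**Proof.** Combine Theorem 4 with Corollary 3.1, letting $\gamma$ tend to 0 sufficiently slowly. □

Thus, for every such sequence of graphs, $\ln\iota$ determines $\ln(2^n/\tau)$ within a factor of 2, up to an error $o(n)$. On random graphs the factor 2 disappears, as we show next.

## 5. Randomly generated inequalities

Let each pair of variables form a term independently with probability $d/n$. Let the coefficients be independent and uniform on $\{1,\dots,B\}$, and let $\Sigma$ be their sum. The range of right hand sides below is the one used for the test problems of [2].

**Theorem 5.** *For every $0<\varepsilon<1$ there is $d_0$, and for every $d\ge d_0$ there is $B_0$, such that the following holds for each fixed integer $B\ge B_0$. With probability tending to 1 as $n\to\infty$, for all $b\in[0.3\Sigma,0.8\Sigma]$ we have $\tau_C\ge2^{n/50}$ and*

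$$(1-\varepsilon)\,\frac{n\ln^2d}{2d}\ \le\ \ln\frac{\tau_C}{\tau_E}\ \le\ \ln\frac{\tau_C}{\tau}\ \le\ (1+\varepsilon)\,\frac{n\ln^2d}{2d}.$$

We use a theorem of Davies, Jenssen, Perkins and Roberts [5, Theorem 2]: *a triangle-free graph with $k$ vertices and maximum degree $\Delta$ has at least $\exp((\frac12+o_\Delta(1))\,k\ln^2\Delta/\Delta)$ stable sets.* For our purposes an upper bound $\Delta$ on the degrees suffices, since adding a disjoint star of degree $\Delta$ changes the count by a factor independent of $n$.

**Proof.** Put $g=n\ln^2d/(2d)$. For $U,V\subseteq Q$, let $e(U,V)$ be the number of adjacent ordered pairs in $U\times V$. For large fixed $d$, the following hold with probability tending to 1.

(a) All degrees are at most $\ln n$, there are at most $\ln n$ triangles, and $\Sigma\ge Bm/3$.

(b) $\big|e(U,V)-d|U||V|/n\big|\le6n\sqrt d$ for all $U,V$.

(c) Any disjoint $U,V$ with $|U|\ge0.3n$ and $|V|\ge5n/d$ are joined by an edge.

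(d) $\ln\iota\le g+2n/d$.

Property (a) is standard. For (b), note that $e(U,V)$ is a sum of independent variables in $[0,2]$, with variance at most $2dn$ and mean within $d$ of $d|U||V|/n$. By Bernstein's inequality, it deviates from its mean by more than $5n\sqrt d$ with probability at most $2e^{-5n}$, and there are $4^n$ pairs $U,V$. Property (c) fails with probability at most $3^ne^{-1.5n}$.

For (d), the expected number of stable sets of size $k=tn/d>0$ is at most

$$\Big(\frac{en}{k}\Big)^ke^{-dk(k-1)/(2n)}\le e^{d/2}\exp\Big(\frac nd\Big[t\ln d-\frac{t^2}2+t\ln\frac et\Big]\Big)\le e^{d/2+g+n/d}. \tag{10}$$

Summing over $k$ and applying Markov's inequality gives (d). From now on assume (a)–(d).

*The saving of an arbitrary linearization.* By (b), $m\le dn$. Condition on the graph, divide (1) by $B$, and apply Corollary 3.1 with $D=d$, $\phi=2$ and $\gamma=1/d$. This is permitted if we take $B_0=\lceil1/\eta\rceil$. Together with $\tau_C\le n\nu$ and (d), it shows that with probability tending to 1,

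$$\ln(\tau_C/\tau)\le g+3n/d+2\ln n\le(1+\varepsilon)g.$$

*The size of minimal infeasible sets.* Let $x\in\mathcal M$. By (a), $b<f_a(x)\le b+B\ln n$. Hence at least $m/10$ edges lie inside $x$, and at least $m/15-\ln n\ge m/16$ do not. By (b), the fraction of edges inside $x$ is $(|x|/n)^2+O(d^{-1/2})$. For large $d$, therefore,

$$0.3n\le|x|\le0.97n. \tag{11}$$

The supersets of $x$ are infeasible and its proper subsets are feasible, so $\nu\ge2^{0.03n}$.

*The number of covering inequalities.* Every boundary point $S$ contains some $x\in\mathcal M$, and $f_a(S)-f_a(x)\le B\ln n$. So at most $B\ln n$ elements of $S\setminus x$ have a neighbor in $x$. By (c) and (11), fewer than $5n/d$ vertices outside $x$ have no neighbor in $x$. Each $x$ is thus contained in at most $2^{5n/d}(n+1)^{B\ln n}$ boundary points. Since there are at least $\nu/n$ boundary points, for large $n$ we get

$$\tau_C\ge\nu e^{-5n/d}. \tag{12}$$

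In particular, $\tau_C\ge2^{n/50}$ when $d$ is large.

*The saving of extended covers.* Let $|U|\ge0.03n$, and put $\Delta=\lceil(1+\varepsilon/4)d|U|/n\rceil$. Let $V$ consist of the vertices of $U$ with more than $\Delta$ neighbors in $U$. By (b),

$$(\varepsilon/4)(0.03d)|V|\le6n\sqrt d,$$

so $|V|/|U|=O(1/(\varepsilon\sqrt d))$. Delete $V$ and one vertex of each triangle from $U$, and apply the quoted theorem. Since $\ln\Delta=\ln d+O(1)$, for large $d$ and $n$ we obtain

$$\ln\iota(U)\ge\Big(\frac12-o_d(1)\Big)\frac{|U|\ln^2\Delta}{\Delta}\ge(1-\varepsilon/2)g.$$

By (11), this applies to both $x$ and $Q\setminus x$ for every $x\in\mathcal M$. Hence $\ln\kappa\ge(1-\varepsilon/2)g-1$. Theorem 4 and (12) now give

$$\ln(\tau_C/\tau_E)\ge\ln\kappa-5n/d-\ln(n+1)\ge(1-\varepsilon)g.\qquad\square$$

The lower bound on $\tau$ also applies to inequalities with mixed signs and degrees, like those tested in [2].

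**Corollary 5.1.** *Fix $d\ge1$. Choose $m=\lceil5dn/2\rceil$ terms independently, with $|Q_j|$ uniform on $\{2,\dots,6\}$ and $Q_j$ uniform given its size. Let the coefficients be independent uniform integers in $[-5B,15B]$, where $B$ is sufficiently large in terms of $d$. With probability tending to 1, for all $b$,*

$$\tau\ge\nu\exp\Big(-\frac{n(\ln^2d+7)}{2d}\Big).$$

**Proof.** Considering only the quadratic terms, a given $k$-set is stable with probability at most

$$\Big(1-\frac{k(k-1)}{5n^2}\Big)^m\le e^{-dk(k-1)/(2n)}.$$

So (10) and (d) remain true. With probability tending to 1, each variable occurs in at most $\ln n$ terms. Divide (1) by $15B$ and apply Corollary 3.1 with $D=3d$, $\phi=2$ and $\gamma=1/d$. □

We conclude that, in the model of Theorem 5, extension within $E(M)$ saves an exponential factor. Neither extension beyond $E(M)$ nor any other family of linear inequalities in the original variables can improve the leading term of its exponent. At the same time $\tau=\tau_C^{\,1-o_d(1)}$, so at high density even the best linearization has nearly the same exponential size as the one by covering inequalities.

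These statements concern complete linearizations for large $n$. They do not conflict with the running times reported in [2], where the problems are small and only some of the inequalities are generated. Our constants $\eta$, $n_0$ and $B_0$ are not explicit, so we make no claim for a prescribed coefficient range such as $[-5,15]$. Whether Theorem 5 holds for unit coefficients, and what the sharp exponent is for terms of higher degree or mixed sign, remain open.
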